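# A Criterion for the Convergence of STDP in a Linear Poisson Neuron That Is Not Clamped to Its Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a linear Poisson neuron that keeps firing spikes of its own can learn a nonzero binary weight vector from teacher spikes by spike timing dependent plasticity (STDP). Legenstein and Maass gave a criterion for the mean weight drift of a neuron whose output is clamped to the teacher. We remove both the clamping and the averaging. The inputs are stationary and mixing, have symmetric window correlations, and each contain some private Poisson spikes. As the learning rate $\eta$ tends to 0, STDP with hard bounds learns the target from all initial weights if and only if the target is the only local maximum of an explicit quadratic function. Learning then takes time $O(\eta^{-1}\log(1/\eta))$, and the result persists longer than any power of $1/\eta$. For a clamped neuron the criterion reduces to the known one. For uncorrelated Poisson inputs we find the exact amount of autonomous firing that learning tolerates. For correlated Poisson inputs and unsuppressed firing, deciding learnability is coNP-hard.

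## 1 Introduction

In the standard model of STDP, a presynaptic and a postsynaptic spike with time difference $\Delta t=t^{post}-t^{pre}$ replace a weight $w\in[0,1]$ by

$$w_{new}=\begin{cases}\min\{1,\ w+\eta\, e^{-\Delta t/\tau}\}, & \Delta t>0,\\ \max\{0,\ w-\alpha\eta\, e^{\Delta t/\tau}\}, & \Delta t\le 0.\end{cases}\tag{1}$$

Here $\eta$ is the learning rate and $\alpha$ is the ratio of depression to potentiation. Legenstein and Maass [1, Theorem 2.1] (see also [2]) characterized the binary weight vectors that a teacher can impart to a linear Poisson neuron by such a rule. Their theorem rests on two simplifications. First, the random weight changes are replaced by their mean drift [3], with the soft weight bounds of [4]. Second, the output consists of teacher spikes only, so that the synapses do not interact. Their simulations drop both simplifications, and indicate that the neuron's own spikes are an obstacle to learning.

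Later rigorous work addresses other questions. Robert and Vignoud [5] justify the drift equation for a single synapse on bounded intervals of rescaled time. Dexheimer, Gaudlitz and Schmidt-Hieber [6] interpret an unsupervised multiplicative rule as noisy gradient descent and prove that it selects the initially dominant input. For deterministic rate-based Hebbian learning with hard bounds, quadratic energy functions go back to Linsker [7], and the parameter ranges in which saturated weight vectors are stable were found in [8].

In section 2 we prove a necessary and sufficient criterion for the stochastic rule (1) and any amount of autonomous firing. It requires mixing inputs and, for an unclamped neuron, symmetric window correlations and private input spikes. The main difficulty is that the drift can have degenerate and non-isolated fixed points, which only the randomness of the spikes allows the weights to leave. Results on the avoidance of such points in stochastic approximation [9, 10] use decreasing learning rates and strict-saddle conditions. We need neither. In section 3 we evaluate the criterion for three kinds of Poisson input.

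## 2 An analytical criterion for convergence without clamping

The neuron receives spike trains $S_1,\dots,S_n$ of common rate $r>0$, written as sums of Dirac functions. Its response kernel $\epsilon\ge0$ vanishes for $s\le0$, has integral 1, and is bounded by a multiple of $e^{-s/\tau_0}$ for some $\tau_0\ge\tau$. The teacher is a linear Poisson neuron with weights $\mathbf w^*\in\{0,1\}^n$, $\mathbf w^*\ne\mathbf 0$.

Training starts at time 0. The output $N$ consists of the teacher's spikes together with the neuron's own. Given the inputs and the earlier output, its rate is

$$R(t)=\sum_j\int ds\,\epsilon(t-s)\,u_j(s-)\,S_j(s),\qquad \mathbf u=\mathbf w^*+g\,\mathbf w,\tag{2}$$

where $\mathbf w(s)=\mathbf w(0)$ for $s\le0$. We write $R^*$ for the teacher's part of $R$. The *gain* $g\ge0$ measures autonomous firing: $g=0$ is clamping, and $g=1$ means that the neuron's firing is not suppressed at all. Rule (1) is applied to every pair of an input and an output spike, at the time of the later one. Thus $\mathbf w(t)$ is a random path in $Q=[0,1]^n$.

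The window correlation matrices $C^\pm$ of [1] have the positive entries

$$c^\pm_{ij}=\frac1{\tau r^2}\int_0^\infty ds\,e^{-s/\tau}\int_0^\infty ds'\,\epsilon(s')\,\langle S_i(0)S_j(\pm s-s')\rangle .\tag{3}$$

We use three assumptions on the inputs.¹

- **(A1)** They are jointly stationary and ergodic, and their reduced joint cumulant measures of every order have finite total variation (Brillinger mixing).
- **(A2)** $C^+$ and $C^-$ are symmetric. This holds whenever the cross correlations are even functions of the time lag.
- **(A3)** $S_i=P_i+S_i'$, where the $P_i$ are Poisson trains of positive rate, independent of each other and of the trains $(S_1',\dots,S_n')$.

For $\alpha>0$ put

$$A=\tau r^2(C^+-\alpha C^-),\qquad F_\alpha(\mathbf w)=\mathbf w^TA\mathbf w^*+\frac g2\,\mathbf w^TA\mathbf w .\tag{4}$$

Local maxima are taken relative to $Q$ and need not be strict.

**Definition 2.1** *The target $\mathbf w^*$ can be learned with gain $g$ if there is an $\alpha>0$ such that, for every $\mathbf w(0)\in Q$, the weight vector at time $\eta^{-1}\log^2\eta$ converges to $\mathbf w^*$ in probability as $\eta\to0$.*

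The theorem shows that any training time much larger than $\eta^{-1}\log(1/\eta)$ and much smaller than $\eta^{-3/2}$ gives the same notion.

**Theorem 2.1** *Assume (A1), and if $g>0$ also (A2) and (A3). Then $\mathbf w^*$ can be learned with gain $g$ if and only if, for some $\alpha>0$, it is the only local maximum of $F_\alpha$. More precisely, the following holds for each fixed $\alpha$ as $\eta\to0$.*

*(a) If $\mathbf w^*$ is the only local maximum, there is a constant $C_0$ such that for every $p>1$, uniformly in $\mathbf w(0)$,*

$$P\Big(|\mathbf w(t)-\mathbf w^*|\le\eta^{1/3}\ \text{ for all }\ C_0\,\eta^{-1}\log(1/\eta)\le t\le\eta^{-p}\Big)\to1 .$$

*(b) If $\mathbf w(0)=\mathbf x$ is a local maximum and $t_\eta=o(\eta^{-3/2})$, then $\sup_{t\le t_\eta}|\mathbf w(t)-\mathbf x|\to0$ in probability. If the maximum is strict, this also holds for $t_\eta=\eta^{-p}$ with any $p$.*

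**Proof:** The equivalence follows from (a) and (b), since $F=F_\alpha$ has at least one local maximum. Its gradient is $f(\mathbf w)=A(\mathbf w^*+g\mathbf w)$.

Fix $p\ge2$. Constants $C,c>0$ may depend on the model, $\alpha$ and $g$, but not on $\eta$ or $\mathbf w(0)$. Divide time into blocks $(kT,(k+1)T]$ with $T=\theta/\eta$, where $\theta\in(0,1]$ is a constant chosen in Step 3. Write $\mathbf w_k=\mathbf w(kT)$. Let $P_k$ and $E_k$ denote conditioning on the *entire* input and on the output up to time $kT$.

**Step 1 (the weights follow the drift up to order $\sqrt\eta$).** Let $L(s)=e^{-s/\tau}$ for $s>0$ and $L(s)=-\alpha e^{s/\tau}$ otherwise. For $t$ in block $k$ put

$$Y_i(t)=\int ds\,L(t-s)S_i(s),\qquad M_k(t)=\int_{kT}^tY\,(dN-R\,ds).$$

The vector $Y$ depends only on the input, so $M_k$ is a martingale under $P_k$. Let $\eta U_k(t)$ be the sum of the unclipped updates during $(kT,t]$.

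We construct functions $\zeta_k\ge1$ of the input, with all moments bounded uniformly in $k$ and small $\eta$, such that always

$$\eta\int_{\text{block }k}(1+|Y|^2)R\,ds\le\zeta_k .\tag{5}$$

We also construct an event $\Omega$ of probability $1-O(\eta)$ on which, for all $k\le\eta^{-p}$ and all $t$ in block $k$,

$$\eta\,\Big|U_k(t)-\int_{kT}^tf(\mathbf w(s))\,ds-M_k(t)\Big|\le\sqrt\eta\,\zeta_k .\tag{6}$$

Let $X(t)=1+\sum_j\int ds\,e^{-|t-s|/\tau_0}S_j(s)$, so that $|Y|+R\le CX$. We can realize $N$ by thinning a process $\hat N$ which, given the input, is Poisson with rate $CX$. Put

$$\Xi(t)=X(t)\int e^{-|t-s|/\tau_0}\big(d\hat N(s)+X(s)\,ds\big),\qquad \kappa_k=\frac1T\int_{\text{block }k}X^3ds .$$

The processes $X$ and $\Xi$ are stationary and have all moments, and $\Xi(t+s)\le e^{2|s|/\tau_0}\Xi(t)$. Kunita's inequality [11, Theorem 4.4.23] gives, for $q\ge2$,

$$E\sup|M_k|^q\le C_q\,E\Big[\Big(\int|Y|^2R\Big)^{q/2}+\int|Y|^qR\Big]=O(T^{q/2}),$$

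with integrals over the block. The same bound holds for $\int X(d\hat N-CX\,ds)$. By Markov's inequality and a union bound, there is an event $\Omega$ of probability $1-O(\eta)$ on which $\Xi\le\eta^{-1/2}$ and $\int X\,d\hat N\le CT\kappa_k$ in all blocks $k\le\eta^{-p}$. On $\Omega$ the total variation of $\mathbf w$ in block $k$ is at most $C\eta(\int X\,d\hat N+\Xi(kT))\le C\kappa_k$.

The vectors $U_k(t)$ and $\int_{kT}^tY\,dN=M_k(t)+\int_{kT}^tYR\,ds$ differ only through spike pairs that straddle $kT$ or $t$. Inserting (2) and changing the order of integration produces boundary terms of the same kind. Hence, up to an error $C(\Xi(kT)+\Xi(t))$, component $i$ of $U_k(t)-M_k(t)$ equals

$$\sum_j\int_{(kT,t]}u_j(s-)\,dJ_{ij}(s),\qquad dJ_{ij}(s)=S_j(s)\,ds\int ds'\,\ell(s-s')S_i(s').$$

Here $\ell(x)=\int dy\,\epsilon(y)L(x+y)$ is bounded and integrable. By (3), $J_{ij}$ has mean $A_{ij}$ per unit time. Let $\chi_k$ be the supremum of $|J_{ij}((kT,t])-A_{ij}(t-kT)|$ over $i$, $j$ and the block. Integration by parts shows that, on $\Omega$, replacing $dJ_{ij}$ by $A_{ij}\,ds$ costs at most $C\kappa_k\chi_k$. So (5) and (6) hold with $\zeta_k=C\kappa_k(1+\sqrt\eta\,\chi_k)$.

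It remains to show that $E\chi_k^q=O(T^{q/2})$ for even $q\ge4$. Consider the $q$th cumulant of the mass that $J_{ij}$ gives to an interval of length $t\ge1$. By the product formula for cumulants [12, Theorem 2.3.2], it is a sum over those partitions of the $2q$ time variables $s_l,s_l'$ whose cells are connected by the pairs $(s_l,s'_l)$. Each term integrates $\prod_l\ell(s_l-s_l')$, with all $s_l$ in the interval, against the cumulant measures of the cells.

Keep the restriction on $s_1$ only. Keep the factors $|\ell|$ along a spanning tree of the cells, rooted at the cell of $s_1$, and bound the other factors by $\sup|\ell|$. Integrating from the leaves and using (A1) bounds each term by $Ct$. The $q$th central moment is therefore $O(t^{q/2})$. For $q>2$, such a bound on all intervals implies the same bound for the maximum of the partial sums over unit intervals [13]. Finally, the variation of $J_{ij}$ on $[t,t+1]$ is at most $C\,\Xi(t)$, and the maximum of $O(T)$ such terms has $q$th moment $O(T)$. This completes the construction.

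Clipping after each update means that $\mathbf w=\Gamma(\mathbf w_k+\eta U_k)$, where $\Gamma$ is the coordinatewise Skorokhod reflection map on $[0,1]$. This map is Lipschitz in the supremum norm [14]. Define the drift flow by $\Phi(\mathbf w)=\Gamma(\mathbf w+\int_0^\cdot f(\Phi_s(\mathbf w))\,ds)$. Its maps $\Phi_s$, $s\le1$, are uniformly Lipschitz. Put $e_k=C(\zeta_k+\sqrt\eta\sup|M_k|)^2$. By (6) and Gronwall's inequality, on $\Omega$,

$$|\mathbf w(t)-\Phi_{\eta(t-kT)}(\mathbf w_k)|^2\le\eta e_k\qquad\text{in block }k.\tag{7}$$

The $e_k$ have uniformly bounded moments, and $E_ke_k\le C\zeta_k^2$ by (5) and Doob's inequality. After removing an event of probability $O(\eta)$, we may assume that $e_k\le\eta^{-1/4}$ on $\Omega$ for all $k\le\eta^{-p}$.

**Step 2 (a Lyapunov function).** Let $\bar f(\mathbf w)$ be $f(\mathbf w)$ with the components that point out of $Q$ set to zero. The flow satisfies $\dot{\mathbf w}=\bar f(\mathbf w)$ and $\dot F=|\bar f|^2$ almost everywhere. Let $Z$ be the zero set of $\bar f$, and put

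$$d(\mathbf w)=\operatorname{dist}(\mathbf w,Z),\qquad \Delta(y)=\operatorname{dist}(y,F(Z)).$$

The set $F(Z)$ is finite, and

$$d(\mathbf w)^2+\Delta(F(\mathbf w))\le C|\bar f(\mathbf w)|^2\qquad\text{on }Q.\tag{8}$$

These facts are known in quadratic programming [15], and we include the short argument. For each closed face of $Q$, consider the polyhedron of its points at which $f_i=0$ for the free coordinates, $f_i\le0$ for those fixed at 0, and $f_i\ge0$ for those fixed at 1. The union of these polyhedra is $Z$. For $\mathbf x$ in the polyhedron and $\mathbf w$ in the face we have $f(\mathbf x)\cdot(\mathbf w-\mathbf x)=0$, so $|F(\mathbf w)-F(\mathbf x)|\le C|\mathbf w-\mathbf x|^2$. In particular $F$ is constant on the polyhedron.

A relatively interior point $\mathbf w$ of the face violates the defining conditions by the amounts $|\bar f_i(\mathbf w)|$. By Hoffman's lemma [16], the distance to a nonempty polyhedron is at most a constant times the violation, which gives (8). If the polyhedron is empty, the violation is bounded below by compactness, and (8) holds as well.

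Let $h_0$ be a third of the smallest gap in $F(Z)$, or 1 if there is only one value. If $\mathbf x\in Z$ is not a local maximum and $0<h\le h_0$, there is a $\mathbf y\in Q$ with

$$F(\mathbf y)=F(\mathbf x)+h,\qquad|\mathbf y-\mathbf x|\le C_1\sqrt h,\tag{9}$$

where $C_1$ is independent of $\mathbf x$ and $h$. This follows by Łojasiewicz's length argument. Start the flow within $\sqrt h$ of $\mathbf x$, at a point where $0<F-F(\mathbf x)<h$. By (8), $F-F(\mathbf x)$ grows at least exponentially until it reaches $h$. Until then $|\bar f|=\dot F/|\bar f|\le C\frac d{ds}\sqrt{F-F(\mathbf x)}$, and integration gives (9).

At the boundary of $Q$, errors of size $\sqrt\eta$ change $F$ too much. Following Davis and Drusvyatskiy [17], we use instead the Moreau envelope

$$G(\mathbf w)=\max_{\mathbf y\in Q}\big[F(\mathbf y)-\lambda|\mathbf y-\mathbf w|^2\big],\qquad\lambda=1+\|gA\| .$$

By strong concavity, the maximizer $\hat{\mathbf w}$ is unique and Lipschitz in $\mathbf w$, and $\nabla G=2\lambda(\hat{\mathbf w}-\mathbf w)$. Moreover $\hat{\mathbf w}=\mathbf w$ on $Z$. Thus

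$$|\nabla G|\le Cd,\qquad|G(\mathbf w)-F(\mathbf x)|\le C|\mathbf w-\mathbf x|^2\quad(\mathbf x\in Z),\qquad\Delta(G)\le Cd^2 .\tag{10}$$

Optimality of $\hat{\mathbf w}$ gives $|\bar f(\hat{\mathbf w})|\le2\lambda|\hat{\mathbf w}-\mathbf w|$, so $d(\mathbf w)\le C|\hat{\mathbf w}-\mathbf w|$ by (8). Also

$$\bar f(\mathbf w)\cdot(\hat{\mathbf w}-\mathbf w)\ge f(\mathbf w)\cdot(\hat{\mathbf w}-\mathbf w)\ge F(\hat{\mathbf w})-F(\mathbf w)-\tfrac\lambda2|\hat{\mathbf w}-\mathbf w|^2\ge\tfrac\lambda2|\hat{\mathbf w}-\mathbf w|^2 .$$

Hence $\dot G\ge cd^2$ along the flow. The flow is Lipschitz and fixes $Z$, so $d(\Phi_\theta\mathbf w)\le Cd(\Phi_s\mathbf w)$ for $s\le\theta$. Consequently $G(\Phi_\theta\mathbf w)\ge G(\mathbf w)+c\theta\,d(\Phi_\theta\mathbf w)^2$.

By (10), moving the endpoint $\Phi_\theta\mathbf w$ by a distance $\xi$ lowers $G$ by at most $C\xi\,d(\Phi_\theta\mathbf w)+C\xi^2$. Apply (7), Young's inequality and (10), and enlarge the constant in $e_k$. With $G_k=G(\mathbf w_k)$ and $d_k=d(\mathbf w_k)$, we obtain an $a>0$ such that on $\Omega$

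$$G_{k+1}\ge G_k+a\big(\Delta(G_{k+1})+d_{k+1}^2\big)-\eta e_k .\tag{11}$$

**Step 3 (output noise moves the weights uphill).** If $g=0$, then $F$ is linear and every point of $Z$ is a maximum. In that case we take $\theta=1$, call every index good, and skip this step.

The matrix $E[R^*YY^T]$ is positive definite. To see this, condition on all input except the private spikes after time 0. This determines $R^*(0)$, whose mean is positive. By (A3), every nontrivial linear combination of the $Y_i(0)$ keeps a constant positive conditional variance.

For large $y_0$, the matrix $\Sigma=E[R^*YY^T1_{|Y|\le y_0}]$ is therefore invertible. The bounded process $\varphi=\Sigma^{-1}Y1_{|Y|\le y_0}$ satisfies $E[R^*Y\varphi^T]=\mathrm{Id}$. The variables

$$\rho_k=\frac1T\sup_{t\in\text{block }k}\Big\|\int_{kT}^t(R^*Y\varphi^T-\mathrm{Id})\,ds\Big\|$$

are identically distributed, and by the ergodic theorem they tend to 0 in probability as $\eta\to0$.

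Let $B\ge1$ be arbitrary, and let $H$ be sufficiently large in terms of $B$. Call $k$ *good* if $\sum_{i\ge0}(1+a)^{-i}\zeta_{k+i}^2\le B$ and $\rho_k\le1/H$. This property depends only on the input and fails with probability at most $C/B+o(1)$.

Suppose that $k$ is good and $|\mathbf w_k-\mathbf x|^2\le B\eta$, where $\mathbf x\in Z$ is not a local maximum. We claim that there is an event $\mathcal E_k$, determined by the input and the output up to the end of block $k$, such that

$$P_k(\mathcal E_k)\ge\pi_0,\qquad G_{k+1}\ge F(\mathbf x)+H\eta/2\quad\text{on }\mathcal E_k\cap\Omega .\tag{12}$$

Here $\pi_0>0$ depends on $B$ and $H$, but not on $\eta$ or $\mathbf x$.

Take $\mathbf y$ from (9) with $h=H\eta$, and put $\mathbf b=(\mathbf y-\mathbf x)/\theta$. Let $\mathcal E_k$ be the event that $\eta|M_k(t)-(t-kT)\mathbf b|\le3\sqrt{B\eta}$ throughout the block.

To bound its probability, let $P'$ be the conditional law under which the output rate in this block is $R'=R+R^*\varphi\cdot\mathbf b$. For small $\eta$ we have $R/2\le R'\le3R/2$. Under $P'$, the process $M'=M_k-\int R^*Y\varphi^T\mathbf b\,ds$ is a martingale. By (5) and Doob's inequality, $\eta\sup|M'|\le2\sqrt{B\eta}$ with probability at least $1/2$. Since $\theta\rho_k|\mathbf b|\le\sqrt\eta$ for large $H$, we get $P'(\mathcal E_k)\ge1/2$.

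By the likelihood formula for point processes [18, Chapter VI], the relative entropy of $P'$ with respect to $P_k$ on the block is

$$\mathrm{KL}=E'\int\Big(R'\log\frac{R'}R-R'+R\Big)ds\le E'\int\frac{(R'-R)^2}R\,ds\le\frac{C|\mathbf b|^2\zeta_k}\eta\le CHB .$$

The entropy inequality $\mathrm{KL}\ge P'(\mathcal E_k)\log(1/P_k(\mathcal E_k))-\log2$ gives the first part of (12).

For the second part, use the time $s=\eta(t-kT)\in[0,\theta]$. By (6), on $\mathcal E_k\cap\Omega$ the weights are the image under $\Gamma$ of a path within $5\sqrt{B\eta}$ of $\mathbf x+\int_0^sf(\mathbf w)+s\mathbf b$. Compare them with $\mathbf z(s)=\Gamma(\mathbf x+sf(\mathbf x)+s\mathbf b)$.

Every nonzero $f_i(\mathbf x)$ points out of $Q$. Hence $z_i(s)$ lies between $x_i$ and $y_i$, and $|z_i(\theta)-y_i|=\min\{\theta|f_i(\mathbf x)|,|y_i-x_i|\}$. Using $F(\mathbf y)\ge F(\mathbf x)$, we get

$$|\mathbf z(\theta)-\mathbf y|^2\le-\theta f(\mathbf x)\cdot(\mathbf y-\mathbf x)\le\theta\lambda|\mathbf y-\mathbf x|^2 .$$

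Gronwall's inequality gives $|\mathbf w_{k+1}-\mathbf z(\theta)|\le C(\sqrt{B\eta}+\theta|\mathbf y-\mathbf x|)$. Together these bounds yield $|\mathbf w_{k+1}-\mathbf y|^2\le C_2(B+\theta H)\eta$, where $C_2$ depends only on $n$, $\lambda$ and $C_1$.

We choose $\theta=\min\{1,1/(4\lambda C_2)\}$ and require $H\ge4\lambda C_2B$. Then $G_{k+1}\ge F(\mathbf y)-\lambda|\mathbf w_{k+1}-\mathbf y|^2\ge F(\mathbf x)+H\eta/2$, which proves (12).

**Step 4 (the target is reached).** Let $\mathbf w^*$ be the only local maximum. Consider the indices $1\le k\le k_\eta=\lceil2C_3\log(1/\eta)\rceil$, with $C_3$ determined below. Call $k$ *far* if $d_k^2>B\eta$. Call it a *visit* to the level $F(\mathbf x)$ if $|\mathbf w_k-\mathbf x|^2\le B\eta$ for some $\mathbf x\in Z\setminus\{\mathbf w^*\}$. At every other index, $|\mathbf w_k-\mathbf w^*|^2\le B\eta$.

To count the far indices, let $\psi(y)=\int_0^ydz/(\Delta(z)+B\eta)$. This function is increasing and has Lipschitz constant $1/(B\eta)$. Since $F(Z)$ is finite, $\psi$ varies by at most $C\log(1/\eta)$ on $G(Q)$, with $C$ independent of $B$.

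By (11), $\psi(G_{k+1})-\psi(G_k)\ge-e_k/B$. If $k+1$ is far, this bound improves by $a/(1+a)$. Indeed, with $D=\Delta(G_{k+1})+B\eta$, we have $\psi'\ge1/((1+a)D)$ on $[G_{k+1}-aD,G_{k+1}]$. Summation gives, on $\Omega$,

$$\#\{\text{far indices}\}\le C_3\log(1/\eta)+\frac CB\sum_{k<k_\eta}e_k,$$

where $C_3$ is independent of $B$, $p$ and $k_\eta$.

Next, call a good visit $k$ *final* if $\mathcal E_k$ occurs and $\sum_{i\ge0}(1+a)^{-i}e_{k+1+i}\le H/4$. Under $P_{k+1}$ this sum has mean at most $CB$, because $k$ is good. For large $H$, a good visit is therefore final with conditional probability at least $\pi_0/2$.

On $\Omega$, a final visit $k$ is the last visit to its level up to index $k_\eta$. To prove this, put $y_l=G_l-F(\mathbf x)$. If $y_l\ge\eta e_l$ and $y_{l+1}\le h_0$, then (11) gives $y_{l+1}\ge(1+a)(y_l-\eta e_l)$. By (12) and induction, as long as the sequence has not exceeded $h_0$,

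$$y_{k+1+j}\ge(1+a)^j\,\eta\Big(\frac H2-\sum_{i<j}(1+a)^{-i}e_{k+1+i}\Big)\ge\frac{H\eta}4 .$$

Once it has exceeded $h_0$, it stays above $h_0-k_\eta\eta^{3/4}\ge H\eta/4$. By (10), another visit would require $y_l\le CB\eta<H\eta/4$.

Each level thus has at most one final visit on $\Omega$, and

$$\tfrac{\pi_0}2\,E\,\#\{\text{good visits}\}\le|F(Z)|+k_\eta P(\Omega^c)=O(1).$$

If $\Omega$ occurs and every index is far or a visit, then

$$\frac CB\sum_{k<k_\eta}e_k+\#\{\text{indices that are not good}\}+\#\{\text{good visits}\}\ge\frac{k_\eta}2 .$$

The left side has mean at most $k_\eta(C/B+o(1))$, so this has probability at most $C/B+o(1)$. Since $B$ was arbitrary, with probability tending to 1 some $k\le k_\eta$ satisfies $|\mathbf w_k-\mathbf w^*|\le\eta^{3/8}$. All bounds are uniform in $\mathbf w(0)$.

**Step 5 (local maxima retain the weights).** We work on $\Omega$. Since the flow fixes $Z$, (7) gives

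$$|\mathbf w(t)-\mathbf w_l|\le Cd_l+\sqrt{\eta e_l}\qquad\text{in block }l.\tag{13}$$

Let $\mathbf x$ be a local maximum. On a small ball around $\mathbf x$ we have $G(\mathbf w)\le F(\hat{\mathbf w})\le F(\mathbf x)$.

If the maximum is strict, it is isolated in $Z$, because $F(Z)$ is finite. Put $D_l=F(\mathbf x)-G_l$. On a small enough ball, (11) becomes

$$(1+a)D_{l+1}+a|\mathbf w_{l+1}-\mathbf x|^2\le D_l+\eta^{3/4}.$$

Suppose that $|\mathbf w_k-\mathbf x|\le\eta^{3/8}$. By (10) and induction, $D_l$ and $|\mathbf w_l-\mathbf x|^2$ are $O(\eta^{3/4})$ for $k\le l\le\eta^{-p}$, with (13) keeping each successive point in the ball. By (13) again, $|\mathbf w(t)-\mathbf x|=O(\eta^{3/8})$ for $kT\le t\le\eta^{-p}$. This proves (b) for strict maxima. A unique local maximum is strict, so together with Step 4 it also proves (a).

For a general local maximum $\mathbf x=\mathbf w(0)$, put $k^*=\lceil t_\eta/T\rceil=o(\eta^{-1/2})$ and $\bar e=\sum_{l<k^*}e_l$. As long as $\mathbf w_0,\dots,\mathbf w_k$ lie in the ball and $k<k^*$, summing (11) gives $a\sum_{l\le k}d_l^2\le\eta\bar e$. By (13) and the Cauchy–Schwarz inequality, $|\mathbf w(t)-\mathbf x|^2\le Ck^*\eta\bar e$ until the end of block $k$. This bound has mean $O(\eta k^{*2})\to0$. With probability tending to 1 the ball is therefore not left before time $t_\eta$, and (b) follows. ∎

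To compare the theorem with that of [1], define for each binary vector $\mathbf v$ the ratios and the open interval

$$\Lambda_i(\mathbf v)=\frac{\sum_k(w_k^*+gv_k)\,c^+_{ik}}{\sum_k(w_k^*+gv_k)\,c^-_{ik}},\qquad I(\mathbf v)=\Big(\max_{j:\,v_j=0}\Lambda_j(\mathbf v),\ \min_{i:\,v_i=1}\Lambda_i(\mathbf v)\Big).$$

An empty maximum is 0 and an empty minimum is $\infty$. The interval $I(\mathbf w^*)$ does not depend on $g$, and the criterion of [1] says exactly that $I(\mathbf w^*)\ne\emptyset$.

Theorem 2.1 can be stated in these terms whenever autocorrelations dominate,² in the sense that

$$c^+_{ii}/c^-_{ii}\ge c^+_{kl}/c^-_{kl}\qquad\text{for all }i,k,l.\tag{14}$$

**Corollary 2.1** *Assume (A1)–(A3) and (14). Then $\mathbf w^*$ can be learned with gain $g>0$ if and only if $I(\mathbf w^*)$ is not covered by the intervals $I(\mathbf v)$ of the binary vectors $\mathbf v\ne\mathbf w^*$.*

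**Proof:** By (14), all ratios $c^+_{ii}/c^-_{ii}$ are equal. If $\alpha$ is at least this common value, then $A$ has no positive entry. In that case $\mathbf 0$ maximizes $F$, and $\alpha\notin I(\mathbf w^*)$.

For smaller $\alpha$, the function $F$ is strictly convex in each coordinate. Its local maxima are then exactly the binary $\mathbf v$ with $(2v_i-1)f_i(\mathbf v)>0$ for all $i$, and all of them are strict. These inequalities mean that $\alpha\in I(\mathbf v)$. ∎

When autonomous firing is absent or weak, neither symmetry nor private spikes are needed.

**Corollary 2.2** *Assume only (A1). Then $\mathbf w^*$ can be learned with gain 0 if and only if $I(\mathbf w^*)\neq\emptyset$. If $\alpha\in I(\mathbf w^*)$ and $g\sum_j|A_{ij}|<|(A\mathbf w^*)_i|$ for all $i$, the conclusion of Theorem 2.1(a) holds.*

**Proof:** For $g=0$, the linear function $F$ has $\mathbf w^*$ as its only local maximum exactly if $\alpha\in I(\mathbf w^*)$.

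Under the hypothesis of the second statement, each $f_i$ has the sign of $2w_i^*-1$ on all of $Q$. The flow thus takes every point to $\mathbf w^*$ within a bounded time. Step 1 used only (A1). Applying (7) to a bounded number of blocks before $t$ gives $|\mathbf w(t)-\mathbf w^*|=O(\eta^{3/8})$ on $\Omega$, for $C/\eta\le t\le\eta^{-p}$. ∎

## 3 Supervised learning with STDP for specific input ensembles

We now take Poisson inputs of rate $r$ with instantaneous correlations. Each input is the sum of a private Poisson train of positive rate and of some shared Poisson trains, all these sources being independent. Let $K_{ij}$ be the fraction of the spikes of input $i$ that it shares with input $j$, so that $K_{ii}=1$. Then

$$c^-_{ij}=1,\qquad c^+_{ij}=1+\gamma K_{ij},\qquad\gamma=\frac1{\tau r}\int ds\,e^{-s/\tau}\epsilon(s),$$

and Corollary 2.1 applies.

Put $\beta=(\alpha-1)/\gamma$. For a binary $\mathbf v$, put $\mathbf u=\mathbf w^*+g\mathbf v$ and $\vartheta=\beta\sum_ju_j$. Then $\alpha\in I(\mathbf v)$ if and only if

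$$(K\mathbf u)_i>\vartheta\ \text{ when }v_i=1,\qquad(K\mathbf u)_i<\vartheta\ \text{ when }v_i=0 .\tag{15}$$

We call such a $\mathbf v$ *stable*, and a *rival* if in addition $\mathbf v\ne\mathbf w^*$. The vector $\mathbf w^*$ can be learned exactly if some $\beta$ makes it stable and leaves no rival. A synapse is *wanted* if $w_i^*=1$, and *on* if $v_i=1$. If $m$ synapses are wanted and $k$ are on, the threshold $\vartheta$ equals $\vartheta_k=\beta(m+gk)$.

**Ensemble 1 (uncorrelated input):** With clamping, every nonzero target can be learned [1, Corollary 2.2]. Without clamping there is a sharp threshold in $g$.

**Corollary 3.1** *For independent Poisson inputs and $g>0$, a target with $m$ ones, $1\le m<n$, can be learned if and only if $(m-1)g^2\le m$.*

**Proof:** By (15), a wanted synapse requires $\vartheta<1+g$ if it is on and $\vartheta>1$ if it is off. An unwanted one requires $\vartheta<g$ if it is on and $\vartheta>0$ if it is off. Hence $\mathbf w^*$ is stable exactly for $0<\beta<1/m$.

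Suppose that $(m-1)g^2\le m$, and choose $\beta=g/(m(1+g))$. Then $\vartheta_m=g$ and $\vartheta_{m-1}\le1$. A rival with $k\ge m$ has an unwanted synapse on, which contradicts $\vartheta_k\ge g$. A rival with $k<m$ has a wanted synapse off, which contradicts $\vartheta_k\le1$.

Suppose now that $(m-1)g^2>m$, so that $g>1$, and let $0<\beta<1/m$. In each of three cases we obtain a rival by modifying $\mathbf w^*$.

- If $\vartheta_{m-1}>1$, switch one wanted synapse off.
- If $\vartheta_{m-1}\le1<\vartheta_m$, then $\vartheta_m\le\frac{m(1+g)}{m+g(m-1)}<g$. Switch one wanted synapse off and one unwanted synapse on.
- If $\vartheta_m\le1$, then $\vartheta_{m+1}\le\frac{m+g(m+1)}{m(1+g)}<g$, because $mg^2>m+g$. Switch one unwanted synapse on. ∎

In particular, all these targets can be learned at $g=1$, with no suppression of the neuron's firing. The randomness of the spikes matters here. At $g=1$ and $\beta=1/(2m)$, exchanging one wanted and one unwanted synapse gives a fixed point of the mean drift. Rule (1) nevertheless reaches the target from there.

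**Ensemble 2 (correlated groups):** Take two independent groups of $2l$ inputs, with $K_{ij}=c<1$ for distinct inputs of the same group. Let half of each group be wanted, as in the simulations of [1]. By (15), the target is stable exactly if

$$(1+g)cl<\vartheta<(1+g)(cl+1-c).$$

The criterion of [1] therefore holds for every $c<1$. The vector with one group on and the other off has the same $\vartheta$. It is stable exactly if

$$cl+1-c<\vartheta<(1+2g)cl+g(1-c).$$

The second interval contains the first when $gcl\ge1-c$, and then the target cannot be learned. For groups of ten inputs and $g=1$, this happens for all $c\ge1/6$.

**Ensemble 3 (correlations along a graph):** The criterion of [1] compares $n$ ratios, whereas Corollary 2.1 involves $2^n$ intervals. Unless P = NP, no polynomial-time test can replace it.

**Corollary 3.2** *For the inputs of this section with rational source rates, it is coNP-hard to decide whether $\mathbf w^*$ can be learned with gain 1. This holds even among instances with $I(\mathbf w^*)\ne\emptyset$.*

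**Proof:** It is NP-hard to decide whether a graph with $2m\ge8$ vertices has a clique of size $m$. This is the clique problem [19], padded with isolated or universal vertices.³

Given such a graph, take $m$ independent wanted inputs and one unwanted input for each vertex. Let each edge be a source of rate $\delta r$ shared by its endpoints, where $\delta=1/((2m-1)(m-2))$. Since $\delta(2m-1)\le1/2$, every input keeps private spikes. For a vertex $j$ we have $(K\mathbf u)_j=v_j+\delta n_j$, where $n_j$ counts its neighbours that are on. The target is stable exactly for $0<\beta<1/m$. We show that it can be learned if and only if there is no clique of size $m$.

If there is such a clique, each of these values of $\beta$ has a rival.

- If $\beta<1/(4m)$, switch all synapses on. Then $\vartheta<1$.
- If $\beta>1/(2m-1)$, switch on only $m-1$ wanted synapses. Then $1<\vartheta<2$.
- Otherwise switch on the clique and $l$ wanted synapses. Here $l\in\{0,\dots,m\}$ is the least number with $\vartheta_{m+l}>1$, or $l=m$ if there is none. Then $3/4\le\vartheta\le1+1/(2m-1)<1+\delta(m-1)$, and $\vartheta>1$ if a wanted synapse is off. So (15) holds.

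If there is no such clique, choose $\beta=1/(2m-1)$, and suppose that a rival has $k$ synapses on. Since $\vartheta_{m-1}=1$, we have $k=m+i$ with $i\ge0$, and so some vertex is on. Every vertex $j$ that is on satisfies $1+\delta n_j>\vartheta_k$, which gives

$$(m-2)(i+1)<n_j\le m+i-1 .$$

As $m\ge4$, this forces $i=0$ and $n_j=m-1$. The vertices that are on then form a clique of size $m$, a contradiction. ∎

## 4 Discussion

Under (A1)–(A3) and (14), the inequalities of Legenstein and Maass describe when the target can be made stable. Learning without clamping requires exactly one thing more: for the same ratio of depression to potentiation, no other binary vector may be stable. The remaining fixed points of the mean drift do not matter, because the output noise carries the weights past them at the cost of at most a logarithmic factor in time. The additional condition gives a simple threshold for uncorrelated inputs, excludes natural targets for correlated groups, and is computationally hard in general.

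The results concern the linear Poisson neuron with hard bounds, worst-case initial weights, and the limit $\eta\to0$ at fixed $n$. A target that fails the criterion may still be reached from particular initial weights, such as the small ones used in the simulations of [1]. For asymmetric window correlations and $g>0$, the drift need not be a gradient, and we have only the sufficient condition of Corollary 2.2.

## Footnotes

¹ (A1) holds for Poisson cluster inputs with bounded cluster size, since their cumulant measures count tuples of spikes within one cluster. For example, thin a common Poisson train independently for each input, delay each spike by an independent exponential time, and add private spikes. This gives the exponential cross correlations simulated in [1] and satisfies (A1)–(A3).

² For Poisson inputs with nonnegative correlations, (14) holds if the integral of $\langle S_k(0)S_l(s)\rangle/r-r$ over $s$ is at most $\int ds\,e^{-s/\tau}\epsilon(s)$ for all $k\ne l$. Indeed, then $c^+_{kl}\le c^+_{ii}$ and $c^-_{kl}\ge1=c^-_{ii}$. For the parameters in [1], the first integral is at most 0.8 and the second is about 0.87.

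³ Reductions from cliques and stable sets are a standard source of hardness for local optima of quadratic programs, see [20]. Here the matrix must arise from spike trains, and the reduction must handle every value of $\alpha$.
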